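# The Limits of Leaf Relabeling in Decision Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiran, Calders and Pechenizkiy remove discrimination from a decision tree by relabeling its leaves, and show that the best relabeling is easy to approximate. We determine how far this extends to a forest that accepts when at least $k$ of its trees do. Suppose that the deprived group is at most half of the data, and that some relabeling removes nearly all discrimination while changing almost nothing except rejections of that group. If leaves may receive short vectors as labels, a randomized polynomial-time algorithm lowers the ratio of the groups' rejection rates to $R_k=\lfloor (k+1)^2/4\rfloor/k$ with the fewest possible changed predictions. For $k\ge3$, it is NP-hard to go below $R_k$ more cheaply than by changing predictions at random, even with such labels or with real leaf scores. Both statements hold up to arbitrarily small additive errors, and together they give the optimal worst-case trade-off curve. For $k=3$, which includes majority voting over five trees, the threshold is $4/3$. For $k\geq4$ the sharp lower bound uses the Unique Games Conjecture, a proof of which appeared in a 2026 preprint.

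## 1 Introduction

Suppose that a trained classifier rejects one group more often than another, and that we must repair it without using the sensitive attribute at prediction time. A crude repair is to overrule it at random with a constant answer. Discrimination and accuracy then fall linearly, and when the discrimination is gone, only the constant remains.

For a single tree, Kamiran, Calders and Pechenizkiy [15] give a much better repair: change the labels of well-chosen leaves. They show that the choice is a KNAPSACK problem, with a fully polynomial approximation scheme. They also expect their techniques to carry over to other classifiers that partition the instance space. The obvious candidate is a forest.

**Problem statement.** We are given a forest and a dataset. We are promised that some relabeling of the leaves repairs the forest essentially as cheaply as any classifier could, even one that sees the sensitive attribute. How much of this repair can be found in polynomial time?

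**List of contributions.** Throughout, the deprived group is at most half of the data, all quantities are measured on the given dataset, and bounds hold up to small additive errors.

1. *Lower bound.* Suppose acceptance takes $k\ge3$ votes. Once the ratio of the rejection rates is at most $R_k$, it is NP-hard to improve on random changes (Theorem 1). This remains so if the leaves get real scores that are added, or labels of bounded length that are combined by any rule. The threshold $4/3$ needs only classical PCP results. The sharp threshold for $k\ge4$ needs the hardness of Unique Games [17, 22].
2. *Matching algorithm.* Vector labels of bounded length, together with random changes, attain the whole curve given by the lower bound (Theorem 2).
3. *Additive forests.* For three trees whose integer leaf scores are summed, it is NP-hard to improve on the crude repair at every fixed ratio of rejection rates (Theorem 3).

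**Outline.** Section 2 explains the obstacle and Section 3 reviews related work. Section 4 states the results. Section 5 proves the lower bounds, Section 6 gives the algorithm, and Section 7 concludes.

## 2 Motivation

In one tree, every leaf has its own effect on accuracy and discrimination, and these effects add up. In a forest, a good relabeling may be invisible in every tree and in every pair of trees.

**Example 1.** Five trees screen job applicants by majority. Consider a relabeling under which the previously rejected applicants receive votes from the first three trees only, as follows. Given the number of votes, the trees that cast them are uniformly random.

| Votes | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Men | 1/4 | 0 | 3/4 | 0 |
| Women | 0 | 3/4 | 0 | 1/4 |

This relabeling accepts a quarter of the rejected women and none of the rejected men. If women were rejected $4/3$ times as often as men, it is a perfect repair. Yet the votes of any two of the three trees are independent fair coins for both sexes.

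We show that such a repair can be hidden from efficient algorithms. Conversely, a repair that accepts more than a quarter of the rejected women, and no men, must leave a trace in pairs of trees. A semidefinite program can use that trace.

## 3 Related Work

Abebe, Lucchese and Orlando [1] adapt the greedy method of [15] to random forests and evaluate it experimentally. Laufer, Raghavan and Barocas [18] show that finding the least discriminatory classifier is NP-hard, but, as in [15], the hardness does not survive approximation. Woodworth et al. [25] prove hardness of learning linear predictors under equalized odds from an average-case assumption. We know of no earlier approximation threshold for relabeling forests.

Relabeling $t$ trees is related to learning a halfspace from examples with $t$ nonzero coordinates. Feldman et al. [9] prove that weak agnostic learning by halfspaces is NP-hard, using two distributions with matching moments, an idea that we borrow. Their sparsity is not bounded independently of the error. Daniely, Linial and Shalev-Shwartz [8] treat three nonzero coordinates under an average-case assumption.

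The closest work in method is that of Austrin and Håstad [4], building on [6]. They let the algorithm change the objective of a constraint satisfaction problem. Pairwise independence then gives hardness, and its failure gives a quadratic objective that can be optimized. Raghavendra [23] ties Unique Games hardness to semidefinite programming for every fixed finite constraint language. We use the same duality. The new points here are the explicit threshold, the exact trade-off curve, and a lower bound that also covers unbounded real labels.

Our tools are adapted from earlier work:

- The three-query test is based on Håstad's [13] and on its integer versions [12, 21].
- Bucketing real values comes from the hardness of ordering problems [11, 5].
- The column-by-column replacement follows [20].
- Divided differences are a standard source of indistinguishable distributions [7].
- Minimizing hinge losses of a polynomial to obtain one-sided error follows [14, 16].

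## 4 Problem Statement

### 4.1 Forests and Discrimination

A dataset $D$ is a finite multiset of tuples, each with a class in $\{+,-\}$ and a sensitive attribute $B\in\{0,1\}$. Probabilities refer to a uniformly random tuple. As in [15],
$$disc(C)=P[C=+\mid B=0]-P[C=+\mid B=1].$$

A *$k$-of-$t$ forest* $F$ consists of $t$ trees that do not test $B$, with a label $z_\ell\in\{0,1\}$ on each leaf $\ell$. A tuple $x$ reaches the leaves $\ell_1(x),\dots,\ell_t(x)$, and $F(x)=+$ if $\sum_j z_{\ell_j(x)}\ge k$. Majority voting is the case $t=2k-1$. We write
$$b=P[B=1],\qquad p=P[F=+],\qquad n_\sigma=P[F=-\mid B=\sigma],\qquad d=disc(F)=n_1-n_0 .$$
**We assume throughout that $0<b\le1/2$ and $0<n_0<n_1<1$.** Then $p-bd=1-n_0-2bd\geq 1-n_1>0$.

The *loss* of a classifier $C$ is $loss(C)=P[C\ne F]$. It bounds the accuracy lost in replacing $F$ by $C$, and equals it if $F$ is 100% accurate on $D$. The rates at which $C$ promotes and demotes tuples are
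$$\alpha_\sigma=P[C=+\mid F=-,B=\sigma],\qquad \beta_\sigma=P[C=-\mid F=+,B=\sigma].$$
If $\beta_0=\beta_1=\beta$, then
$$disc(C)=n_1(1-\alpha_1)-n_0(1-\alpha_0)-d\beta. \tag{1}$$
Using (1) to eliminate $\alpha_1$ from $loss(C)=(1-b)n_0\alpha_0+bn_1\alpha_1+p\beta$ gives
$$loss(C)=b\,(d-disc(C))+n_0\alpha_0+(p-bd)\beta. \tag{2}$$

Every classifier, even one that uses $B$, has $loss(C)\ge b(d-disc(C))$. Indeed, $d-disc(C)\le\sum_\sigma P[C\neq F\mid B=\sigma]\le loss(C)/b$.

### 4.2 Relabelings

A *relabeling* of $F$ changes the labels $z_\ell$ and nothing else. It is *$\eta$-ideal* if
$$\beta_0=\beta_1=0,\qquad \alpha_0\le\eta,\qquad |disc|\le\eta .$$
By (2) its loss is at most $bd+2\eta$, which is essentially optimal among all classifiers.

We give algorithms more freedom. A *$Q$-relabeling* assigns a real value to every leaf. It predicts by applying a function $\varphi:\mathbb R^t\to\{+,-\}$ to the $t$ values reached, where $\varphi$ changes value at most $Q$ times along each axis-parallel line. This covers:

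- ordinary relabelings and thresholded sums of arbitrary real scores, with $Q=1$;
- labels from an alphabet of size $Q$ combined by any rule (use the values $1,\dots,Q$ and extend the rule by rounding).

Some bound of this kind is needed, since an unrestricted rule could memorize $D$. A *mixture* chooses among finitely many $Q$-relabelings at random. Its rates, discrimination and loss are the expected ones.

**Problem 1 (FOREST-RELAB).** Given $D$, a bound $\epsilon\in[0,d]$, and a forest $F$ that has an $\eta$-ideal relabeling, find a mixture of $Q$-relabelings with $disc\le\epsilon$ and the smallest loss.

### 4.3 The Accuracy–Discrimination Trade-Off

For $R\ge1$ define, with $n_0/0=\infty$ and $(y)_+=\max(y,0)$,
$$d_R=\min\{d,\ (R-1)n_0\},\qquad \kappa_R=\min\Big\{\frac{n_0}{d_R},\ \frac{p-bd}{d}\Big\},$$
$$L_R(\epsilon)=b(d-\epsilon)+\kappa_R\,(d_R-\epsilon)_+ .$$

The curve $L_R$ follows the ideal line $b(d-\epsilon)$ until the ratio of the rejection rates has fallen to $R$. From there it has the slope of random promotions or random demotions, whichever is cheaper. If $n_1/n_0\le R$, the first segment is empty and
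$$L_R(\epsilon)=\min(p,1-p)\,(1-\epsilon/d), \tag{3}$$
which is the loss of the crude repair. The critical ratio is $R_k=\lfloor (k+1)^2/4\rfloor/k$:

| Trees (majority voting) | 1 | 3 | 5 | 7 | 9 | 11 | 101 |
|---|---|---|---|---|---|---|---|
| $R_k$ | 1 | 1 | 4/3 | 3/2 | 9/5 | 2 | 676/51 |

Our reductions start from *projection games*. Such a game is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[N_V]\to[N_U]$ on each edge. An assignment $A$ satisfies $e=(a,v)$ if $\pi_e(A(v))=A(a)$. The *value* is the largest fraction of edges that one assignment satisfies.

**Fact 1** ([3, 24]). For every $\delta>0$ there are $N_U,N_V$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

**Fact 2** (Unique Games). For every $\delta>0$ there is $N=N_U=N_V$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$, when all $\pi_e$ are bijections.

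Fact 2 was conjectured by Khot [17] and is proved in the preprint [22]. We use it as a black box and mark where it is needed.

**Theorem 1.** *Fix integers $3\le k\le t$ and $Q$, a number $\eta>0$, and rational $b,n_0,n_1$. Let $R=4/3$ or, given Fact 2, let $R=R_k$. Consider datasets $D$ and $k$-of-$t$ forests $F$ that have these parameters, with $F$ 100% accurate on $D$. It is NP-hard to distinguish the following cases.*

- *Yes: $F$ has an $\eta$-ideal relabeling.*
- *No: for every $\epsilon\in[0,d]$, every mixture of $Q$-relabelings with $disc\le\epsilon$ has loss at least $L_R(\epsilon)-\eta$.*

**Theorem 2.** *There is a randomized algorithm that takes $D$, a $k$-of-$t$ forest $F$ with $1\le k\le t$, $\epsilon\in[0,d]$ and $\gamma\in(0,1)$, and runs in time polynomial in the input size and $1/\gamma$. Suppose $F$ has an $\eta$-ideal relabeling with $\eta\le\gamma^2/(4t^2)$, and let $R=R_k$. Then with probability at least $2/3$ the algorithm returns a mixture of two $Q$-relabelings with*
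$$disc=\epsilon,\qquad loss\le L_R(\epsilon)+(1+\kappa_R)\gamma .$$
*Its labels have $\mathrm{poly}(t,1/\gamma)$ bits, so $Q$ depends only on $t$ and $\gamma$.*

Thus, given Fact 2 and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the curve $L_{R_k}$ is the best worst-case guarantee for Problem 1, for small $\eta$ and large constant $Q$. For $k\le2$ it is the ideal line.

An *additive forest* has integer scores on its leaves and accepts when their sum is positive. Its relabelings change the scores.

**Theorem 3.** *Fix $Q$, $\eta>0$ and rational $b,n_0,n_1$. For additive forests of three trees, the conclusion of Theorem 1 holds with the line (3) in place of $L_R$, whatever the ratio $n_1/n_0$. Fact 2 is not needed. In the yes case, scores of absolute value at most $\lceil 2n_1/n_0\rceil^2$ suffice.*

**Corollary 1.** *Fix $3\le k\le t$. Unless $\mathrm P=\mathrm{NP}$, the least accuracy lost by a relabeling of a $k$-of-$t$ forest subject to $disc\le\epsilon$ cannot be approximated in polynomial time within any constant factor.*

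*Proof.* Take $R=4/3$, $b=1/2$, $n_0=(1-d)/2$, $n_1=(1+d)/2$ and $\epsilon=\eta=d^2$, with rational $d\le1/7$. Then $n_1/n_0\le4/3$. The optimum is at most $d/2+2d^2$ in the yes case and at least $(1-d)/2-d^2$ in the no case. Let $d$ be small. □

**Example 2.** The Census Income data in [15] have $b\approx0.332$, $n_0\approx0.696$ and $n_1\approx0.891$, so $n_1/n_0<4/3$. Consider datasets with these proportions and majority forests of five trees that fit them perfectly. Even if a relabeling removes the discrimination at about 93.6% accuracy, it is NP-hard to remove it at an accuracy noticeably above 76.1%, the accuracy of rejecting everyone. This is a worst-case statement about such proportions, not about that particular dataset.

## 5 Lower Bounds

### 5.1 From Hidden Labelings to Forests

We consider two rules on $m$ leaves: unanimity of $m$ binary labels, and, for $m=3$, positivity of a sum of integer scores.

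A rule *hides the ratio $R$* if the following holds for all $\xi>0$ and $Q$. There is a polynomial-time reduction from an NP-hard problem that outputs leaf sets $\mathcal L_1,\dots,\mathcal L_m$ and explicit distributions $P_0,P_1$ on their product, such that:

- *Yes:* for some labeling of the leaves, the rule accepts with probability at most $\xi$ under $P_0$, and with probability within $\xi$ of $1-1/R$ under $P_1$.
- *No:* the acceptance probabilities of every $Q$-relabeling under $P_0$ and $P_1$ differ by at most $\xi$.

**Lemma 1.** *Let $R>1$ be rational. If unanimity of $m\le k$ labels hides $R$, then the conclusion of Theorem 1 holds with this $R$. If the sum rule hides $R$, the same holds for additive forests of three trees.*

*Proof.* Since $\xi$ is arbitrary, we may round $P_0$ and $P_1$ so that all probabilities have a common denominator of polynomial size. Put
$$h=\min\Big\{1,\frac{Rn_0}{n_1}\Big\},\qquad \lambda=\frac{h-n_0/n_1}{1-1/R}.$$
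Then $0\le\lambda\le h$ and $n_1h=n_0+d_R$.

Give $(B,Class)$ the joint distribution determined by $b,n_0,n_1$. The attribute $A_0$ equals the class. A *$P_\sigma$-tuple* has $(A_1,\dots,A_m)\sim P_\sigma$ and $A_j=\circ$ for $m<j\le t$. A *star tuple* has $A_1=\dots=A_t=\star$.

- Negative tuples with $B=1$ are $P_1$-tuples, $P_0$-tuples and star tuples, in proportions $\lambda$, $h-\lambda$ and $1-h$.
- In the other three combinations of $B$ and class, all tuples are $P_0$-tuples.

This is a multiset of polynomial size. Tree $j$ splits on $A_j$ and then on $A_0$. Its leaves with $A_0=+$ have label 1 and the others have label 0. The forest is 100% accurate.

*Yes case.* In the first $m$ trees, give the leaves $(\ell,-)$ the promised labeling. Give label 1 to every leaf $(\star,-)$. In the voting case, also give label 1 to $(\circ,-)$ in $k-m$ of the remaining trees. No tuple is demoted, and $\alpha_0\le\xi$. Moreover, $1-\alpha_1$ is within $\xi$ of $\lambda/R+h-\lambda=n_0/n_1$. By (1), $|disc|\le2\xi$.

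*No case.* Take any $Q$-relabeling. Positive tuples have the same attribute distribution in both groups, so $\beta_0=\beta_1=\beta$. On negative non-star tuples, each tree $j>m$ always reaches the same leaf. There the classifier is a $Q$-relabeling of the first $m$ trees, so
$$1-\alpha_1\ge h(1-\alpha_0)-\xi .$$
Both relations are linear and pass to mixtures. If $disc\le\epsilon$, then (1) gives $d_R\alpha_0+d\beta\ge d_R-\epsilon-\xi$. By (2),
$$loss\ \ge\ b(d-\epsilon)+\kappa_R(d_R\alpha_0+d\beta)\ \ge\ L_R(\epsilon)-\kappa_R\xi .$$
Take $\xi=\eta/(2+\kappa_R)$. □

### 5.2 Removing Real Values

We use standard facts from [19, Chapters 8 and 10]. Let $(\Omega,\nu)$ be a finite probability space of full support, and let $\rho\in(0,1)$ be rational. *Noise* keeps each coordinate of a string in $\Omega^N$ with probability $\rho$ and otherwise redraws it from $\nu$. Let $T_\rho$ be the corresponding averaging operator.

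Let $E_i$ average over coordinate $i$, and put $\partial_i=1-E_i$. In terms of the orthogonal decomposition $f=\sum_Sf^{=S}$, define
$$I_i(f)=\|\partial_iT_{\sqrt\rho}f\|_2^2=\sum_{S\ni i}\rho^{|S|}\|f^{=S}\|_2^2 .$$
Put $\Lambda=1/(1-\rho)$, so that $n\rho^n\le\Lambda$ for all integers $n\ge0$. For $[0,1]$-valued $f$ it follows that $I_i(f)\le1$ and $\sum_iI_i(f)\le\Lambda$.

By the general hypercontractivity theorem, there is $r\in(2,3]$, depending only on $\rho$ and $\nu$, such that for all $N$ and $f$,
$$\|T_{\sqrt\rho}f\|_r\le\|f\|_2 . \tag{4}$$

A *test* defines $P_0$ and $P_1$ as follows. The leaves of tree $j$ are pairs $(v,y)$ of a game vertex and a string in $\Omega_j^{N_j}$. To sample from $P_\sigma$:

1. Draw a random object $e$, whose law does not depend on $\sigma$. It determines vertices $v_1,\dots,v_m$.
2. Draw strings $y^1,\dots,y^m$ from a joint law depending on $e$ and $\sigma$, in which each $y^j$ has the product law $\nu_j^{N_j}$.
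3. Apply independent noise to each $y^j$ and pair the result with $v_j$.

For a family $f=(f_{j,v})$ of $[0,1]$-valued functions on strings, let $\Delta_e(f)$ be the difference between the values of
$$E\Big[\prod_jT_\rho f_{j,v_j}(y^j)\ \Big|\ e\Big]$$
under $\sigma=1$ and $\sigma=0$.

**Lemma 2.** *There is $\zeta>0$, depending only on $\xi,Q,m,\rho$ and the $\nu_j$, with the following property. If $E_e|\Delta_e(f)|\le\zeta$ for all families $f$, then the acceptance probabilities of every $Q$-relabeling under $P_0$ and $P_1$ differ by at most $\xi$.*

*Proof.* Let $r$ satisfy (4) for all $\nu_j$, and choose an integer $J$ with $mQJ^{1/r-1/2}\le\xi/4$. For each pair $(j,v)$, the value of the leaf $(v,y)$ is a random variable under $y\sim\nu_j^{N_j}$. Its quantiles of orders $1/J,\dots,(J-1)/J$ cut $\mathbb R$ into at most $2J$ *pieces*: single points, and open intervals of probability at most $1/J$. One tree at a time, replace every value by a fixed point of its piece.

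Consider the step for tree $j$, under either $P_\sigma$. Condition on $e$, on $y^j$, and on the leaves of the other trees. The noise of tree $j$ is independent of all these. As a function of its $j$th argument, $\varphi$ is non-constant on at most $Q$ of the open intervals.

Let $1_K$ be the indicator of the strings whose value lies in the open interval $K$. The prediction changes with conditional probability at most $Q\max_KT_\rho1_K(y^j)$. By (4), the average of this over $y^j$ is at most
$$Q\Big(\sum_K\|T_\rho1_K\|_r^r\Big)^{1/r}\le Q\Big(\sum_K(E1_K)^{r/2}\Big)^{1/r}\le QJ^{1/r-1/2}.$$
So the $m$ steps together change each acceptance probability by at most $\xi/4$.

After the replacement, the prediction is determined by $e$ and the numbers $(i_1,\dots,i_m)$ of the pieces reached. For a fixed vector of numbers, let $f_{j,v}$ be the indicator of piece $i_j$ of $(j,v)$. Given $e$, the probabilities of reaching this vector under $P_1$ and $P_0$ differ by $\Delta_e(f)$. The two acceptance probabilities therefore differ by at most $(2J)^m\zeta$. Take $\zeta=\xi/(2(2J)^m)$. □

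The number $\zeta$ does not depend on the string lengths. We may therefore choose the soundness $\delta$ of the game after $\zeta$.

### 5.3 The Sharp Threshold

We first generalize Example 1. Note that $R_k-1=\lfloor(k-1)^2/4\rfloor/k$.

**Lemma 3.** *For $k\ge3$ there are rational distributions $\mu_0,\mu_1$ on $\{0,1\}^k$ that agree on every pair of coordinates and give the all-ones string probability $0$ and $1-1/R_k$, respectively. All coordinates have the same marginal $\nu$, of full support.*

*Proof.* Let $(u_0,u_1,u_2,u_3)=(0,\lfloor(k-1)/2\rfloor,k-1,k)$ and $c_i=1/\prod_{j\ne i}(u_i-u_j)$. The third divided difference $\sum_ic_ig(u_i)$ vanishes for every polynomial $g$ of degree at most 2. Also $c_1,c_3>0>c_0,c_2$.

Under $\mu_1$, let the number of ones be $u_1$ or $u_3$, with probabilities proportional to $c_1,c_3$. Under $\mu_0$, let it be $u_0$ or $u_2$, with probabilities proportional to $-c_0,-c_2$. Place the ones uniformly at random.

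Taking $g=1$ shows that the two normalizing constants agree. Hence the number of ones has the same first two moments under both laws. By symmetry, the pair marginals agree. The marginal has full support because $0<u_2<k$. Finally,
$$c_3/c_1=u_1(k-1-u_1)/k=R_k-1. \qquad\square$$

**Lemma 4.** *Given Fact 2, unanimity of $k\ge3$ labels hides $R_k$.*

*Proof.* Start from a unique game with $N$ labels. Choose $a\in U$ with probability proportional to its degree, and then $k$ independent uniform edges $(a,v_j)$ with bijections $\pi_j$. These choices form $e$. Draw a $k\times N$ matrix $X$ with independent columns from $\mu_\sigma$, and put $y^j_l=X_{j,\pi_j(l)}$. This is a test of polynomial size.

*Yes case.* Let $A$ satisfy a $1-\delta$ fraction of the edges, and give the leaf $(v,y)$ the label $y_{A(v)}$. Except with probability $k\delta+k(1-\rho)$, the $k$ labels reached are the entries of column $A(a)$, which has law $\mu_\sigma$. Fix $\rho$ with $k(1-\rho)\le\xi/2$, and require $k\delta\le\xi/2$.

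*No case.* Fix $f$ and $e$. Let $G_j$ be $T_\rho f_{j,v_j}(y^j)$, viewed as a function of row $j$ of $X$. Put $I^j_i=I_{\pi_j^{-1}(i)}(f_{j,v_j})$.

Change the law of the columns from $\mu_0$ to $\mu_1$, one column at a time. Every row has law $\nu^N$ throughout. At column $i$, expand
$$\prod_jG_j=\sum_{S\subseteq[k]}\ \prod_{j\in S}\partial_iG_j\prod_{j\notin S}E_iG_j .$$
A term with $|S|\le2$ depends on at most two entries of column $i$, so its expectation does not change.

All factors are at most 1 in absolute value. By (4),
$$\|\partial_iG_j\|_3^3\le\|\partial_iG_j\|_r^r\le(I_i^j)^{r/2}.$$
If $S$ contains distinct $j,j',j''$, Hölder's inequality therefore bounds the absolute expectation of its term by $(I^j_iI^{j'}_iI^{j''}_i)^{r/6}$, both before and after the change.

Put $c=(r-2)/6$, so that $r/6=1/3+c$. The arithmetic-geometric mean inequality gives $\sum_i(I^j_iI^{j'}_iI^{j''}_i)^{1/3}\le\Lambda$. Also $I^j_iI^{j'}_iI^{j''}_i\le\sum_{l}I^j_lI^{j'}_l$. Summing over $i$ and $S$,
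$$|\Delta_e(f)|\le2^{k+1}\Lambda\sum_{j<j'}\Big(\sum_iI^j_iI^{j'}_i\Big)^{c}. \tag{5}$$

Fix $j<j'$ and label the game vertices independently at random. Give $a$ the label $i$ with probability at least $E[I_i^j\mid a]/\Lambda$. Give $v$ the label $l$ with probability at least $I_l(f_{j',v})/\Lambda$. This is possible because these numbers sum to at most 1 at each vertex.

The edges $j$ and $j'$ are independent given $a$, and edge $j'$ is uniform. So the expected fraction of satisfied edges is at least $\Lambda^{-2}E_e\sum_iI_i^jI_i^{j'}$. It is also at most $\delta$. Jensen's inequality applied to (5) yields
$$E_e|\Delta_e(f)|\le2^{k+1}k^2\Lambda(\Lambda^2\delta)^c .$$
For small $\delta$, Lemma 2 applies. □

### 5.4 Three Trees without Unique Games

**Lemma 5.** *Unanimity of three labels hides $4/3$. For every integer $M\ge3$, the sum rule with scores in $[-M^2,M^2]$ hides a rational $R\ge M/2$. Only Fact 1 is needed.*

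*Proof.* Fix integers $2\le M\le q$, and identify residues with their least nonnegative representatives. Choose a uniform edge $e=(a,v)$, with projection $\pi$. Choose independent uniform strings $x\in\mathbb Z_M^{N_U}$ and $y\in\mathbb Z_q^{N_V}$, and put
$$w_i=(x_i+\sigma)\bmod M,\qquad z_l=(y_l+w_{\pi(l)})\bmod q .$$
Before noise, the three leaves are $(a,x)$, $(v,y)$ and $(v,z)$. Each string is uniform, so this is a test.

*Yes case.* Let $A$ satisfy every edge. From each leaf, read the coordinate that $A$ assigns to its vertex. Except with probability $3(1-\rho)$, which we make at most $\xi$, noise leaves these three coordinates alone. Before noise they are independent uniform $X\in\mathbb Z_M$ and $Y\in\mathbb Z_q$, together with
$$Z=\big(Y+((X+\sigma)\bmod M)\big)\bmod q .$$

For $M=q=2$, use $X,Y,Z$ as labels. They are all 1 with probability $0$ if $\sigma=0$, and with probability $1/4$ if $\sigma=1$. This gives $R=4/3$.

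For $q=M^2$, use the scores $-X,-Y,Z$. If $\sigma=0$, then $Z\le X+Y$ and the rule rejects. If $\sigma=1$, the sum is 1 unless one of the two reductions wraps around, in which case it is negative. A wrap has a rational probability $1/R$ between $1/M$ and $2/M$.

*No case.* Fix $f$ and $e$. Write $f_1=f_{1,a}$, $f_2=f_{2,v}$, $f_3=f_{3,v}$ and $G=T_\rho f_1$. Let $\chi_\omega$ be the characters of $\mathbb Z_q^{N_V}$, and let $|\omega|$ be the size of the support of $\omega$. Under both values of $\sigma$, the string $w$ is uniform and $x=w-\sigma\mathbf 1$ modulo $M$. Averaging over $y$ gives
$$\Delta_e(f)=\sum_\omega\rho^{2|\omega|}\hat f_2(-\omega)\hat f_3(\omega)\;E_w\big[(G(w-\mathbf1)-G(w))\,\chi_\omega(w\circ\pi)\big].$$

The term $\omega=0$ vanishes. For $\omega\neq0$, the factor $\chi_\omega(w\circ\pi)$ has modulus 1 and depends only on the coordinates in $S=\pi(\operatorname{supp}\omega)$. We may thus replace $G$ by its conditional expectation $G_S$ given those coordinates. The expectation over $w$ then has modulus at most $2\sqrt{\operatorname{Var}G_S}$, and
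$$\operatorname{Var}G_S=\sum_{\emptyset\ne S'\subseteq S}\rho^{2|S'|}\|f_1^{=S'}\|_2^2\le\sum_{l\in\operatorname{supp}\omega}I_{\pi(l)}(f_1).$$

The weights $\theta_\omega=|\hat f_2(-\omega)\hat f_3(\omega)|$ depend only on $v$. They sum to at most 1, by Cauchy–Schwarz and Parseval. Cauchy–Schwarz again, with $|\omega|\rho^{4|\omega|}\le\Lambda$, gives
$$\Delta_e(f)^2\le4\Lambda\sum_{\omega\ne0}\frac{\theta_\omega}{|\omega|}\sum_{l\in\operatorname{supp}\omega}I_{\pi(l)}(f_1).$$

Now label the game vertices independently. Give $a$ the label $i$ with probability at least $I_i(f_1)/\Lambda$. At $v$, choose $\omega\ne0$ with probability at least $\theta_\omega$, and then a uniform element of its support. The edge $e$ is satisfied with probability at least $\Delta_e(f)^2/(4\Lambda^2)$. Hence $E_e|\Delta_e(f)|\le2\Lambda\sqrt\delta$, and Lemma 2 applies for small $\delta$. □

*Proof of Theorems 1 and 3.* Theorem 1 follows from Lemma 1, using Lemma 5 for $R=4/3$ and Lemma 4 for $R=R_k$. For Theorem 3, use the sum rule with $M=\lceil2n_1/n_0\rceil$. Then $R\ge n_1/n_0$, so $L_R$ is the line (3). □

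## 6 A Matching Solution

Let $E_\sigma$ denote the average over the tuples with $F=-$ and $B=\sigma$. For a classifier that demotes nobody, define
$$cost(C)=(1-\alpha_1)+\alpha_0/\gamma .$$
The algorithm gives each leaf a vector. It promotes a rejected tuple when the sum of its $t$ vectors is long. For an assignment $v$ of vectors to leaves, put
$$s_v(x)=\frac1k\Big(\Big\|\sum_jv_{\ell_j(x)}\Big\|^2-\frac{(k-1)^2}4\Big),\qquad \Phi(v)=E_1(1-s_v)_++\frac1\gamma E_0(s_v)_+ .$$
Since $s_v(x)$ is affine in the Gram matrix of $v$, minimizing $\Phi$ subject to $\|v_\ell\|\le1$ is a semidefinite program. It can be solved to any additive accuracy in polynomial time [10]. Let $\Phi^*$ be its optimum.

**Algorithm 1: Vector Relabeling**

1. Find a feasible $v$ with $\Phi(v)\le\Phi^*+\gamma/8$. Set $\delta=\gamma^2/48$ and $H=\lceil3t^4/\delta^3\rceil$.
2. Draw a matrix $\Pi$ with $H$ rows and independent uniform entries $\pm1/\sqrt H$, as in [2].
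3. If $\|\Pi v_\ell\|>2$, set $v'_\ell=0$. Otherwise obtain $v'_\ell$ by rounding $\Pi v_\ell$ to a fixed grid, moving it by at most $\delta/(5t^2)$.
4. Let $C$ accept $x$ if $F(x)=+$ or $s_{v'}(x)\ge\tau$, where $\tau\in\mathbb R\cup\{\infty\}$ minimizes the cost.
5. Run steps 2–4 independently $\lceil12/\gamma\rceil$ times and return the cheapest $C$.

The output depends only on the labels $(z_\ell,v'_\ell)$ of the leaves reached. These have $\mathrm{poly}(t,1/\gamma)$ bits.

**Lemma 6.** *Algorithm 1 always returns $C$ with $cost(C)\le1$. With probability at least $2/3$ it also satisfies*
$$cost(C)\le R_k(1-\alpha_1^*)+t^2\alpha_0^*/\gamma+\gamma/2$$
*for every relabeling of $F$, where $\alpha_0^*,\alpha_1^*$ are the promotion rates of that relabeling.*

*Proof.* The choice $\tau=\infty$ has cost 1.

Given a relabeling $z^*$, take the one-dimensional vectors $v^*_\ell=z^*_\ell-(k-1)/(2t)$. A tuple with $u$ votes then has $s_{v^*}=u(u-k+1)/k$. This lies in $[1-R_k,0]$ if $u\le k-1$, and in $[1,t^2]$ if $u\ge k$. Hence
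$$\Phi^*\le R_k(1-\alpha_1^*)+t^2\alpha^*_0/\gamma .$$
It remains to show $cost(C)\le\Phi^*+\gamma/2$, and we may assume $\Phi^*\le1$.

For a fixed vector $w$, the variable $\|\Pi w\|^2$ has mean $\|w\|^2$ and variance at most $2\|w\|^4/H$. Fix a tuple $x$ and let $w=\sum_jv_{\ell_j(x)}$, so $\|w\|\le t$. By Chebyshev's inequality, except with probability
$$\frac{2t}{9H}+\frac{2t^4}{H\delta^2}\le\delta,$$
none of its $t$ vectors is set to zero and $\big|\|\Pi w\|^2-\|w\|^2\big|\le\delta$. In that event $\|\Pi w\|\le2t$, and rounding moves the sum by at most $\delta/(5t)$. This changes its squared norm by at most $\delta$. Thus $|s_{v'}(x)-s_v(x)|\le2\delta$.

The best threshold is at least as good as a uniformly random $\tau\in(0,1)$. Under the latter, a rejected tuple $x$ is promoted with probability at most $(s_v(x))_++3\delta$. It stays rejected with probability at most $(1-s_v(x))_++3\delta$. So one run has expected cost at most
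$$\Phi(v)+6\delta/\gamma\le\Phi^*+\gamma/4 .$$
By Markov's inequality, its cost is at most $\Phi^*+\gamma/2$ with probability at least $\gamma/6$. All runs fail with probability at most $e^{-2}<1/3$. □

*Proof of Theorem 2.* Let $C$ be the output of a successful run of Algorithm 1, and let $d'=disc(C)$. From $cost(C)\le1$ we get $\alpha_0\le\gamma$. By (1), $d'\le n_1cost(C)-n_0$, so $d'\le d$.

An $\eta$-ideal relabeling has $\alpha_0^*\le\eta$ and $n_1(1-\alpha_1^*)\le n_0+\eta$. Since $R\le t$, Lemma 6 gives
$$d'\le(R-1)n_0+(R+t^2/\gamma)\eta+\gamma/2\le(R-1)n_0+\gamma .$$
Hence $d'\le d_R+\gamma$.

If $d'\le\epsilon$, mix $C$ with $F$ so that the discrimination is exactly $\epsilon$. By (2), the loss is at most $b(d-\epsilon)+\gamma$.

If $d'>\epsilon$, each of the following two mixtures has discrimination exactly $\epsilon$.

- Replace $C$ by the constant $+$ with probability $1-\epsilon/d'$. Then $\beta=0$ and $\alpha_0\le\gamma+(d_R+\gamma-\epsilon)/d_R$.
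- With probability $(d'-\epsilon)/d$, use the classifier that rejects whatever $F$ accepts and otherwise agrees with $C$. Then $\alpha_0\le\gamma$ and $\beta\le(d_R+\gamma-\epsilon)/d$.

By (2), the better of the two has loss at most
$$b(d-\epsilon)+\gamma+\kappa_R(d_R+\gamma-\epsilon)\le L_R(\epsilon)+(1+\kappa_R)\gamma. \qquad\square$$

## 7 Conclusions

Under the assumptions of Section 4, an ideal relabeling of a majority forest of one or three trees can be matched efficiently with vector labels. From five trees on, this is no longer so unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the worst case, efficient repair is ideal down to the rejection ratio $R_k$ and no better than random below it, where sharpness for $k\ge4$ relies on Fact 2. For majority voting over $t$ trees, $R_k$ is about $t/8$. With additive scores, three trees already rule out any finite threshold.

Two questions remain open. Our lower bounds cover ordinary relabelings, but the matching algorithm uses vector labels and a different voting rule, so the best guarantee for ordinary relabelings may be worse than $L_{R_k}$. Also, our hard forests are built by a reduction, and greedy flipping performs well on the benchmarks of [1]. It would be useful to find a property of trained forests that excludes repairs like that of Example 1.

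## References

1. S. A. Abebe, C. Lucchese, and S. Orlando. EiFFFeL: Enforcing fairness in forests by flipping leaves. In *Proc. ACM SAC*, 2022.
2. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
3. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
4. P. Austrin and J. Håstad. On the usefulness of predicates. In *Proc. CCC*, 2012. arXiv:1204.5662.
5. P. Austrin, R. Manokaran, and C. Wenner. On the NP-hardness of approximating ordering constraint satisfaction problems. In *Proc. APPROX*, 2013.
6. P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.
7. A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO*, 2016.
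8. A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *Proc. NIPS*, 2013.
9. V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012.
10. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 2011.
12. V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers. *ACM Trans. Comput. Theory*, 2009.
13. J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
14. A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
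15. F. Kamiran, T. Calders, and M. Pechenizkiy. *Discrimination aware decision tree learning*. Computer Science Report 1013, Technische Universiteit Eindhoven, 2010. Short version in *Proc. IEEE ICDM*, 2010.
16. V. Kanade and J. Thaler. Distribution-independent reliable learning. In *Proc. COLT*, 2014.
17. S. Khot. On the power of unique 2-prover 1-round games. In *Proc. STOC*, 2002.
18. B. Laufer, M. Raghavan, and S. Barocas. What constitutes a less discriminatory algorithm? arXiv:2412.18138.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
20. R. O'Donnell and J. Wright. A new point of NP-hardness for unique games. In *Proc. STOC*, 2012.
21. R. O'Donnell, Y. Wu, and Y. Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. In *Proc. CCC*, 2011.
22. OpenAI. The Unique Games Theorem. OpenAI Math Release preprint, September 23, 2026. github.com/openai/math.
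23. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC*, 2008.
24. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
25. B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. In *Proc. COLT*, 2017.
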